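# A Limit Law for the Sparsity of the Lasso and Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaggi's equivalence identifies the number of support vectors of a hard-margin SVM with the sparsity of a Lasso solution. We determine the distribution of this number when the dimension is fixed and the number of random columns grows. The limit is a constant plus a sum of independent Bernoulli variables. Their parameters are the eigenvalues of the Jacobian of the projection onto the convex hull of the data distribution, so the density plays no role. The result holds, with a polynomial rate, for every bounded subanalytic distribution and every translation of the data outside a lower-dimensional set. No smoothness, convexity or non-degeneracy is assumed. In contrast, the law can fail on a set of positive measure for a $C^\infty$ density. We also determine how the support vectors split between two classes, and the limit law of the probability that a test point violates the margin.

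## 1 Introduction

A hard-margin SVM in $\mathbb R^d$ never needs more than $d+1$ support vectors. How many does it use on a large random sample?

The equivalence of Jaggi [Jag13] suggests an approach. It turns the number of support vectors into Lasso sparsity, and it turns a translation of the SVM data into the right hand side $b$ of the Lasso. Lasso sparsity can be read off from the derivative of the fit with respect to $b$. We show that this derivative, computed for the population, determines the entire limit distribution.

We treat both methods in the form

$$\min_{x\ge 0}\ \|Ax-b\|^2\quad\text{subject to}\quad \sum_{i\text{ in class }c}x_i=1\quad(c=1,\dots,m),\tag{1}$$

where each column of $A$ lies in $\mathbb R^d$ and belongs to one of $m$ classes.

**Support Vector Machines.** Let the columns be the signed datapoints $y_iX_i$. For $m=1$, problem (1) is the dual SVM of [Jag13], with all columns translated by $-b$. For $m=2$, with the labels as classes, it is the dual of the hard-margin SVM with a free offset [BB00], with the negative class translated by $b$.

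**Lasso.** The problem $\min_{\|x\|_1\le1}\|Ax-b\|^2$ takes the form (1), with $m=1$, when every dictionary element $a$ contributes the two columns $\pm a$ [Jag13, Section 3.2].

**The Limit Law.** Draw $n$ datapoints or dictionary elements independently. Let $N_n(b)$ be the least number of non-zero entries of an optimal solution of (1), with $N_n(b)=\infty$ if a class is missing. Let $K_c$ be the convex hull of the support of the columns of class $c$. Let $P$ be the Euclidean projection onto $K=K_1+\dots+K_m$, and let $J(b)$ be its Jacobian. We prove that

$$N_n(b)\ \Longrightarrow\ m+\sum_{i=1}^d\operatorname{Bernoulli}(\lambda_i),\tag{2}$$

where the summands are independent and $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $J(b)$. This holds for all *tame* data (Definition 1) and all $b$ outside a lower-dimensional set.

For example, suppose the hulls of two classes are balls of radii $r_1,r_2$, in generic position and with a gap $\rho$ between them. The number of support vectors then tends to

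$$2+\operatorname{Binomial}\Big(d-1,\ \frac{r_1+r_2}{r_1+r_2+\rho}\Big),$$

whatever the tame densities and the class proportions are.

After averaging over $b$, the law (2) follows from classical geometry. Our main contribution is to remove the average. For each sample, $N_n(b)$ can oscillate in $b$ on a scale that shrinks with $n$. We show that its *distribution* nevertheless satisfies a Lipschitz bound in $b$ that is independent of $n$.

**Related Work.** Steinwart [Ste03] studies the limiting fraction of support vectors of soft-margin machines. The regime of growing dimension is treated in [BG98, HMX20]. In fixed dimension, [AFS20] show that every count from $2$ to $d+1$ occurs for points in general position. We are not aware of an earlier limit law for these counts.

The relation between sparsity and the divergence of the fit is the degrees-of-freedom formula [ZHT07, Kat09]. Poon and Peyré [PP19] compute this divergence for the penalized Lasso over a continuous dictionary, mainly for finitely many non-degenerate active points. Duval and Peyré [DP15] show that spikes are duplicated on fine one-dimensional grids at low noise. We obtain a full distribution, and allow a continuum of active points.

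The averaged law is a form of the weak continuity of support measures [Sch14, Chapter 4]. A related averaged binomial identity for Delaunay mosaics appears in [EN20]. We also use the integral representation from scenario optimization [CG08, CG18] and the leave-one-out argument of [GW01]. Our Lemma 7 is a measure-theoretic variant of the Lipschitz triviality of subanalytic families [Par94].

**Notation.** We write $\mathbf I$ for the identity matrix. The set of feasible values of $Ax$ is a polytope $K^{(n)}$, almost surely contained in $K$. We write $P_n$ for the projection onto it, and $\varepsilon_n$ for its Hausdorff distance from $K$, with $\varepsilon_n=1$ if a class is missing. Since $P$ is the 1-Lipschitz gradient of a convex function, $J$ is symmetric with eigenvalues in $[0,1]$.

## 2 Tame Data and Support Vectors

### 2.1 Tame Data

By *subanalytic* we mean globally subanalytic, that is, first-order definable from polynomials and from analytic functions restricted to compact boxes. All semialgebraic sets and maps are subanalytic.

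**Definition 1.** A *tame source* draws $\omega\in\Omega=(0,1)^p$ from a distribution $\mu$ with a subanalytic density $\varphi$. Each draw contributes a fixed number of columns. These columns and their classes are bounded subanalytic functions of $\omega$, and every class has positive probability.

This includes uniform and truncated Gaussian distributions on bounded semialgebraic sets of any dimension. It also includes point masses, finite mixtures, and images under polynomial or ReLU feature maps.

We use three standard facts [DM96].

- Outside a closed subanalytic set of dimension less than $d$, a subanalytic function on $\mathbb R^d$ is analytic, and is locally either nowhere zero or identically zero.
- A subanalytic set of positive Lebesgue measure has interior points.
- A positive subanalytic function of $t>0$ exceeds some power $t^\alpha$ for all small $t$.

We also need the following result, combined here with cell decomposition.

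**Theorem 2** (Preparation [Par94, LR97]; see also [CM11]). *Let $\mathcal F$ be a finite family of subanalytic functions $f(t,y)$, where $t$ ranges over a subanalytic set and $y\in(0,1)$. The range of $t$ has a finite partition into subanalytic sets $Y$, each carrying subanalytic functions $0=\zeta_0<\dots<\zeta_l=1$, with the following property.*

*Each band $\{t\in Y,\ \zeta_{i-1}(t)<y<\zeta_i(t)\}$ has a subanalytic center $\theta(t)$, with $\theta\le\zeta_{i-1}$ throughout $Y$ or $\theta\ge\zeta_i$ throughout $Y$. On the band, every $f\in\mathcal F$ has the form*

$$f=g_0(t)\,|y-\theta(t)|^{q_0}\ U\big(g_1(t)|y-\theta(t)|^{q_1},\dots,g_s(t)|y-\theta(t)|^{q_s}\big).\tag{3}$$

*Here the $g_j$ are subanalytic and the $q_j$ are rational. The argument of $U$ has bounded range, and $U$ is analytic and positive near the closure of that range.*

### 2.2 Bases

Problem (1) may have many optimal solutions. To select one, give every column an independent uniform *height* $u\in(0,1)$, regarded as a further coordinate of $\omega$. The height of a solution $x$ is $\sum_i x_iu_i$.

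For a column $a$ of class $c$, put $\hat a=(a,\mathbf e_c)\in\mathbb R^{d+m}$. Call a set $I$ of columns *independent* if it meets every class and the $\hat a_i$, $i\in I$, are linearly independent. Then $|I|\le d+m$.

For such a set, problem (1) restricted to $I$ and without the sign constraints has a unique solution $x^I$. Put $w=Ax^I-b$. There are unique levels $\ell_1,\dots,\ell_m$ for which the *slack*

$$\sigma(a)=\langle w,a\rangle-\ell_c\qquad(a\text{ of class }c)$$

vanishes on $I$. The slack is linear in $\hat a$.

**Definition 3.** A column $a\notin I$ of height $u$ is *harmless* for $I$ if either $\sigma(a)>0$, or $\hat a=\sum_{i\in I}\alpha_i\hat a_i$ with $u>\sum_i\alpha_iu_i$. An independent set $I$ is a *basis* if $x^I$ is positive on $I$ and all other columns are harmless. Its *type* lists the number of its columns in each class.

A *tie* consists of an independent set $I$ and a further column $a$ for which one of the following holds:

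- $\sigma(a)=0$, although $\hat a$ lies outside the span of the $\hat a_i$, $i\in I$;
- $\hat a=\sum_{i\in I}\alpha_i\hat a_i$ and $u=\sum_i\alpha_iu_i$.

Ties of the second kind have probability zero. For given columns, ties of the first kind confine $b$ to finitely many hyperplanes. To see this, take $a_i\in I$ in the class of $a$, so that $\sigma(a)=\langle w,a-a_i\rangle$. The vector $-w$ is the residual of $b$ from a fixed flat, and $a-a_i$ is not parallel to that flat. Hence $\sigma(a)$ is a non-constant affine function of $b$.

**Lemma 4.** *A finite set of columns has at most one basis. If all classes are present and there is no tie, then a basis exists and has $N_n(b)$ elements. In that case $P_n$ is affine near $b$, and its derivative is an orthogonal projection of rank $N_n(b)-m$.*

*Proof.* Let $I$ be a basis. All slacks are non-negative, so $x^I$ is optimal. Every optimal $x$ satisfies $\sum_j x_j\hat a_j=\sum_i x^I_i\hat a_i$, and therefore uses only columns of zero slack. Expanding these columns in terms of $I$ shows that $x$ is strictly higher than $x^I$ unless $x=x^I$. So $I$ is the support of the unique lowest optimal solution.

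Now suppose that all classes are present and there is no tie. The vertices of the polytope of optimal solutions are the optimal solutions with independent support. They share the vector $w$, and also the levels $\ell_c$, which are the minima of $\langle w,a\rangle$ over each class. As there is no tie, the support of each vertex spans the same space as all the zero-slack vectors $\hat a$. All vertices thus have the same support size. This size is $N_n(b)$, because a sparsest solution is a vertex.

Let $I$ be the support of a lowest vertex. If another zero-slack column had $u<\sum_i\alpha_iu_i$, moving a little weight to it would lower the height. Equality would be a tie. So $I$ is a basis.

Under a small change of $b$, positive weights and slacks stay positive, and columns in the span keep zero slack. Thus $P_n$ is locally the projection onto a fixed flat of dimension $|I|-m$. ∎

## 3 The Limit Law

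### 3.1 Warm-Up: Averaging over the Right Hand Side

Fix a sample containing all classes, and let $z\in[0,1]$. The maps

$$G_n=\mathrm{id}+(z-1)P_n,\qquad G=\mathrm{id}+(z-1)P$$

are 1-Lipschitz. By Lemma 4, $\det DG_n(b)=z^{N_n(b)-m}$ for almost every $b$. Since $K^{(n)}\subseteq K$, on any bounded set we have

$$\|P_n(b)-P(b)\|^2\le\|b-P_n(b)\|^2-\|b-P(b)\|^2\le C\varepsilon_n .$$

The difference of the two Jacobian determinants is the telescoping sum

$$\sum_{i=1}^d dG_n^1\wedge\dots\wedge dG_n^{i-1}\wedge d(G_n^i-G^i)\wedge dG^{i+1}\wedge\dots\wedge dG^d .$$

Multiply by a smooth test function $\psi$ supported in the bounded set, and integrate each term by parts. This is valid for Lipschitz maps by mollification, and it gives

$$\Big|\int\psi(b)\Big(z^{N_n(b)-m}-\det\big(\mathbf I+(z-1)J(b)\big)\Big)\,db\Big|\ \le\ C\sqrt{\varepsilon_n}\ \|\nabla\psi\|_{L^1}.\tag{4}$$

The determinant equals $\prod_i(1-\lambda_i+\lambda_iz)$, which is the generating function of the Bernoulli sum in (2).

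### 3.2 Given a Fixed Right Hand Side

**Theorem 5.** *For every tame source there are $\gamma>0$ and a closed subanalytic set $Z\subset\mathbb R^d$ of dimension less than $d$ with the following property. For every $b\notin Z$, the map $P$ is analytic near $b$, and the total variation distance between the two sides of (2) is $O(n^{-\gamma})$. The implied constant depends on the source and on $b$.*

*Proof.* Take $Z$ from Proposition 6 below. The set $K$ is subanalytic by Carathéodory's theorem, so $P$ is subanalytic, and we may enlarge $Z$ so that $P$ is analytic outside it.

Fix $b_0\notin Z$. For small $\delta$, let $\psi$ be a smooth probability density on the ball of radius $\delta$ around $b_0$, with $\|\nabla\psi\|_{L^1}=O(1/\delta)$. On this ball, $J(b)$ differs from $J(b_0)$ by $O(\delta)$. By Proposition 6, the law of $N_n(b)$ differs from that of $N_n(b_0)$ by $O(\delta)$, uniformly in $n$. Taking expectations in (4) gives, uniformly in $z\in[0,1]$,

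$$\Big|\sum_{k=0}^d\Pr[N_n(b_0)=m+k]\,z^k-\det\big(\mathbf I+(z-1)J(b_0)\big)\Big|=O\Big(\delta+\frac{\sqrt{\mathbb E\varepsilon_n}}{\delta}\Big).$$

The event that a class is missing has probability at most $\mathbb E\varepsilon_n$, and is absorbed in the error.

Appendix A shows that $\mathbb E\varepsilon_n=O(n^{-4\gamma})$ for some $\gamma>0$. Choose $\delta=n^{-\gamma}$. The coefficients of a polynomial of degree at most $d$ are bounded by a constant times its maximum modulus on $[0,1]$, which proves the claim. ∎

**Proposition 6** (Moving $b$ changes the law slowly). *For every tame source there is a closed subanalytic set $Z$ of dimension less than $d$ such that the following holds for each $b_0\notin Z$.*

1. *Ties at $b_0$ have probability zero.*
2. *There are $C,\delta_0>0$ such that, for all $n$ and all $b$ with $\|b-b_0\|\le\delta_0$, the laws of the type of the basis at $b$ and at $b_0$ have total variation distance at most $C\|b-b_0\|$.*

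*Proof.* Let $S_{k,\tau}(b)\subseteq\Omega^k$ consist of the $k$-tuples of draws whose columns have a basis of type $\tau$ that uses all $k$ draws. For such a tuple $\boldsymbol\omega$, call a further draw *harmful* if one of its columns is not harmless for this basis. Let $V_b(\boldsymbol\omega)$ be the probability of a harmful draw. Since bases are unique, the probability that $n$ draws have a basis of type $\tau$ is

$$\pi_\tau(b)=\sum_{k\le \min(n,\,d+m)}\binom nk\int_{S_{k,\tau}(b)}(1-V_b)^{n-k}\,d\mu^k.\tag{5}$$

Only finitely many sets occur here, and they do not depend on $n$.

Apply Lemma 7 below to the following subanalytic functions of $(b,\omega_1,\dots,\omega_{d+m+1})$:

- the densities $\varphi(\omega_i)$;
- the indicators of $(\omega_1,\dots,\omega_k)\in S_{k,\tau}(b)$;
- the indicators that, in addition, $\omega_{k+1}$ is harmful;
- the indicator that the columns of the $d+m+1$ draws contain a tie.

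This gives the set $Z$, and a triangular bijection $h$ for each $b_0\notin Z$ and each nearby $b$. The map $h$ preserves all the indicators and distorts each $\mu^k$ by a factor in $[e^{-\eta},e^\eta]$, where $\eta=O(\|b-b_0\|)$. For fixed $\omega_1,\dots,\omega_k$, it also distorts the law of $\omega_{k+1}$ by such a factor. Consequently

$$h\big(S_{k,\tau}(b_0)\big)=S_{k,\tau}(b),\qquad V_b\circ h\le e^\eta\,V_{b_0}.\tag{6}$$

For part 1, Fubini's theorem shows that ties have probability zero for almost every $b$. Choosing such a $b$ near $b_0$ and applying $h$ gives the same conclusion at $b_0$. This covers every $n$, since a tie involves at most $d+m+1$ draws.

For part 2, take $\delta_0$ smaller than the distance from $b_0$ to $Z$, and write $V=V_{b_0}$. Convexity of $v\mapsto(1-v)^{n-k}$ and (6) give

$$(1-V_b\circ h)^{n-k}\ \ge\ (1-V)^{n-k}-(e^\eta-1)(n-k)V(1-V)^{n-k-1},$$

where the last term is zero if $k=n$. Changing variables in (5), we obtain

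$$\pi_\tau(b)\ \ge\ e^{-\eta}\pi_\tau(b_0)-(1-e^{-\eta})R_\tau,\qquad R_\tau=n\sum_{k<n}\binom{n-1}k\int_{S_{k,\tau}(b_0)}V(1-V)^{n-1-k}\,d\mu^k .$$

The number $\frac1n\sum_\tau R_\tau$ is the probability that the first $n-1$ draws have a basis for which the last draw is harmful. On this event the whole sample almost surely has a basis. That basis must use the last draw, since otherwise it would be a second basis of the first $n-1$ draws. A basis uses at most $d+m$ draws, so exchangeability gives $\sum_\tau R_\tau\le d+m$. Hence

$$\sum_\tau\big(\pi_\tau(b_0)-\pi_\tau(b)\big)_+\ \le\ (d+m+1)\,\eta .$$

The only remaining outcome is a missing class, whose probability does not depend on $b$. ∎

In the next lemma, $\alpha\approx\beta$ means that $\alpha=e^s\beta$ with $|s|\le C\|b-b_0\|$, where $C$ depends only on $\mathcal F$ and $b_0$. This relation preserves zeros and signs.

**Lemma 7** (Transport). *Let $\mathcal F$ be a finite family of subanalytic functions on $\mathbb R^d\times(0,1)^M$. There is a closed subanalytic set $Z$ of dimension less than $d$ such that, for each $b_0\notin Z$ and all $b$ near $b_0$, there is a Borel map*

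$$h(y)=\big(h_1(y_1),\,h_2(y_1,y_2),\,\dots,\,h_M(y_1,\dots,y_M)\big)$$

*with the following properties.*

1. *In its last variable, each $h_i$ is an increasing piecewise affine bijection of $(0,1)$ whose slopes are all $\approx1$.*
2. *For all $f\in\mathcal F$ and all $y$, we have $f(b,h(y))\approx f(b_0,y)$.*

*In particular, by Fubini's theorem, $h$ distorts Lebesgue measure by a factor $\approx1$. The same holds on any block of consecutive coordinates when the earlier ones are fixed.*

*Proof.* We use induction on $M$. For $M=0$, choose $Z$ so that near every $b_0\notin Z$, each $f$ is either identically zero or analytic and nowhere zero.

For $M\ge1$, apply Theorem 2 with $t=(b,y_1,\dots,y_{M-1})$ and last variable $y_M$. Let $\mathcal F'$ contain the indicator of each set $Y$, together with the following functions on $Y$, extended by zero:

- the widths $\zeta_i-\zeta_{i-1}$ of the bands;
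- the distance from each center $\theta$ to its interval $[\zeta_{i-1},\zeta_i]$;
- all coefficients $g_j$ in (3);
- the restrictions $f(t,\zeta_i(t))$, for $f\in\mathcal F$ and $0<i<l$.

The induction hypothesis for $\mathcal F'$ provides $Z$ and $h'=(h_1,\dots,h_{M-1})$. For $y'\in(0,1)^{M-1}$, the points $t_0=(b_0,y')$ and $t=(b,h'(y'))$ lie in the same set $Y$. Let $h_M(y',\cdot)$ send each $\zeta_i(t_0)$ to $\zeta_i(t)$, and interpolate affinely. Its slopes are ratios of widths, which proves property 1. Property 2 holds on the graphs of the $\zeta_i$ by the choice of $\mathcal F'$.

Inside a band, we can write

$$|y_M-\theta|=(\text{distance from }\theta\text{ to the interval})+\kappa\cdot(\text{width}),\qquad 0<\kappa<1 .$$

The map $h_M$ preserves $\kappa$. Both summands are non-negative and are preserved up to $\approx$, so the same is true of $|y_M-\theta|$, and hence of every monomial $g_j|y_M-\theta|^{q_j}$.

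The arguments of $U$ are bounded, so they move by $O(\|b-b_0\|)$. The function $\log U$ is Lipschitz on the compact closure of their range. Thus the last factor in (3) is also preserved up to $\approx$. ∎

## 4 Implications & Remarks

### 4.1 The Sparsity of the Lasso

Suppose the support of the dictionary spans $\mathbb R^d$ and $b\notin K\cup Z$. The sample spans $\mathbb R^d$ except with exponentially small probability. When it does, we have $\ell_1<0$, so $a$ and $-a$ cannot both have zero slack. Then $N_n(b)$ is exactly the size of the sparsest Lasso solution. Its limit law has mean $1+\operatorname{tr}J$ and variance $\operatorname{tr}(J-J^2)$.

**Unit Vectors.** Take a tame dictionary whose support is the unit sphere, with the constraint $\|x\|_1\le r<\|b\|$. After rescaling the columns, $K$ is the ball of radius $r$. The sparsity tends to $1+\operatorname{Binomial}(d-1,\,r/\|b\|)$.

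**The Quadratic Kernel.** Consider the non-negative Lasso with columns $vv^T$, where $v$ is uniform on a unit sphere. Here $K$ is the set of positive semidefinite matrices of trace one. Let $b$ be a generic symmetric matrix with eigenvalues $\beta_1>\beta_2>\cdots$. Then $P(b)$ has the same eigenvectors, and eigenvalues $f_i=(\beta_i-\vartheta)_+$, where $\vartheta$ is chosen so that they sum to one. Let $s$ be its rank.

On diagonal perturbations, $J$ is a projection of rank $s-1$. By rotation equivariance, it multiplies the off-diagonal entry $(i,j)$ by $(f_i-f_j)/(\beta_i-\beta_j)$. Therefore

$$N_n(b)\ \Longrightarrow\ \frac{s(s+1)}2+\sum_{i\le s<j}\operatorname{Bernoulli}\Big(\frac{\beta_i-\vartheta}{\beta_i-\beta_j}\Big).$$

The population problem needs only $s$ columns. For $s\ge2$, its zero-slack columns form a continuum, so an analysis around isolated active points would not apply.

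### 4.2 The Split between the Two Classes

Let $m=2$, and let $(\tau_1,\tau_2)$ be the type of the basis. When the optimal solution is unique, these are the numbers of support vectors in the two classes.

**Proposition 8.** *Let $b\notin Z$. Suppose that near $b$ the decomposition $P=Q_1+Q_2$ with $Q_c\in K_c$ is unique and continuously differentiable. Then*

$$\mathbb E\,z_1^{\tau_1-1}z_2^{\tau_2-1}\ \longrightarrow\ \det\big(\mathbf I+(z_1-1)DQ_1(b)+(z_2-1)DQ_2(b)\big),$$

*where samples with a missing class contribute zero.*

*Proof.* Almost surely, no minimal linear dependency among the $\hat a_i$ has total height zero. The lowest optimal solution is then unique for every right hand side $b'$. It solves a linear program with right hand side $(P_n(b'),1,1)$, so it is continuous and piecewise affine in $b'$.

Let $Q_{n,1},Q_{n,2}$ be the two class parts of its fit. By compactness and uniqueness of the decomposition, $Q_{n,c}\to Q_c$ uniformly on a small closed ball $B$ around $b$, almost surely. For $z_1,z_2\in(0,1]$, put

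$$G_n=\mathrm{id}+\sum_c(z_c-1)Q_{n,c},\qquad G=\mathrm{id}+\sum_c(z_c-1)Q_c .$$

At a point without ties, let $E_c$ be spanned by the differences of the class-$c$ columns of the basis. Then $DG_n$ acts by the factors $z_1,z_2,1$ on $E_1\oplus E_2\oplus(E_1+E_2)^\perp$. So $\det DG_n=z_1^{\tau_1-1}z_2^{\tau_2-1}\in(0,1]$.

For $z_1,z_2$ close to one, $G$ is a diffeomorphism on $B$. Let $\psi$ be continuous and supported in the interior of $B$, and let $\chi=\psi\circ G^{-1}$, extended by zero. For large $n$, the maps $G_n$ and $G$ have the same degree at every point of the support of $\chi$. The degree formula gives

$$\int_B(\chi\circ G_n)\det DG_n=\int_B\psi\det DG .$$

Since $\chi\circ G_n\to\psi$ uniformly, it follows that $\int\psi\det DG_n\to\int\psi\det DG$.

Take expectations, and concentrate $\psi$ at $b$ using Proposition 6. This proves the claim on an open set of pairs $(z_1,z_2)$. It extends to all pairs because the polynomials have bounded degree. ∎

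Suppose now that the gap $\rho=\|b-P(b)\|$ is positive, and that the support functions of $K_1,K_2$ are $C^2$ near the normal $\nu=(b-P(b))/\rho$. Let $H_1,H_2$ be their Hessians on $\nu^\perp$, whose eigenvalues are the principal radii of curvature. In the coordinates $(\nu,\rho)$ we have $b=Q_1+Q_2+\rho\nu$ and $G=z_1Q_1+z_2Q_2+\rho\nu$. So the limit equals

$$\frac{\det(\rho\mathbf I+z_1H_1+z_2H_2)}{\det(\rho\mathbf I+H_1+H_2)} .$$

For two balls, each class starts with one support vector. Each of $d-1$ independent trials then adds one to the first class, to the second, or to neither, with odds $r_1:r_2:\rho$.

### 4.3 Margin Violations on Test Data

Consider either SVM, with $b\notin K\cup Z$, and assume that hyperplanes have probability zero. Let $V_n$ be the probability, given the sample, that a fresh point violates the learned margin. Each draw contributes one column, so the argument for (5) gives

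$$\mathbb E\big[\mathbf 1_{\{N_n=k\}}(1-V_n)^t\big]=\frac{\binom nk}{\binom{n+t}k}\,\Pr[N_{n+t}=k].$$

Let $N$ denote the limit in (2), and take $t=\lfloor sn\rfloor$ with $s>0$. The right side tends to $(1+s)^{-k}\Pr[N=k]$. Moreover $(1-v)^t-e^{-snv}\to0$ uniformly for $v\in[0,1]$. By the continuity theorem for Laplace transforms,

$$(N_n,\ nV_n)\ \Longrightarrow\ (N,\ \xi_1+\dots+\xi_N),$$

where the $\xi_i$ are independent standard exponential variables, independent of $N$. The case $t=n$ shows that doubling the training set leaves the classifier unchanged with limiting probability $2^{-m}\det(\mathbf I-J/2)$.

### 4.4 The Hypotheses Are Needed

**The Exceptional Set.** Mix the uniform distribution on the unit disc with an atom at a boundary point $a$. For $b=2a$ we have $N_n(b)=1$ eventually, although $P$ is analytic at $b$ and $J(b)$ has the eigenvalue $1/2$.

**Smoothness Does Not Replace Tameness.** Choose regular polygons $T_k\subset\operatorname{int}T_{k+1}$, centered at the origin, that exhaust the open unit disc. Let $B_k$ consist of the $b$ with $2\le\|b\|\le3$ whose nearest point in $T_k$ lies in the middle half of an edge. The areas of the $B_k$ are bounded below.

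Let $\mu_k$ have a smooth density on small discs around the vertices of $T_k$, all inside $T_{k+1}$. Consider a sample that hits every disc of level $k$ and none of a higher level. If the discs are small enough, its hull is close to $T_k$ and no sample point lies near the middle half of an edge. Such a sample has $N_n(b)=2$ throughout $B_k$.

Mix the $\mu_k$ with sufficiently rapidly decreasing weights. The mixture has a $C^\infty$ density, and for suitable sample sizes $n_k$ the above event has probability tending to one. On the set $\limsup B_k$, which has positive area, we get $\limsup_n\Pr[N_n(b)=2]=1$. Formula (2) would predict $1/\|b\|\le1/2$.

## 5 Conclusions

For tame data in generic position, the number of support vectors and the sparsity of the Lasso follow one limit law, determined by the convex hulls of the classes alone.

The exceptional set $Z$ comes from a cell decomposition, and we have not described it geometrically. The theorem therefore does not certify a prescribed right hand side. The proof also needs bases of bounded size, so it does not cover soft margins, growing dimension, or infinite-dimensional kernels.

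## A Convergence of the Sample Hull

For $t>0$, let $\kappa(t)$ be the supremum of the numbers $s\in(0,1)$ with the following property. For every class $c$ and every point $a$ in its support, there is a cube of side $s$ in $\Omega$ on which $\varphi\ge s$ and on which every draw has a class-$c$ column within distance $t$ of $a$.

The function $\kappa$ is subanalytic. It is positive, because the supports have finite $t/2$-nets and subanalytic sets of positive measure have interior points. So $\kappa(t)>t^\alpha$ for some $\alpha>0$ and all small $t$. Thus a draw lands within distance $t$ of any given support point, in the correct class, with probability at least $t^\beta$, where $\beta=\alpha(p+1)$.

Take a union bound over $t$-nets of the supports. Except with probability $O(t^{-d})\,e^{-nt^\beta}$, all classes are present and $\varepsilon_n\le2mt$. Since $\varepsilon_n$ is bounded, the choice $t=n^{-1/(2\beta)}$ gives $\mathbb E\varepsilon_n=O(n^{-1/(2\beta)})$. ∎

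## References

- [AFS20] H. Adams, E. Farnell, B. Story. Support vector machines and Radon's theorem. arXiv:2011.00617.
- [BB00] K. Bennett, E. Bredensteiner. Duality and geometry in SVM classifiers. *ICML*, 2000.
- [BG98] A. Buhot, M. Gordon. Learning properties of support vector machines. arXiv:cond-mat/9802179.
- [CG08] M. Campi, S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.* 19, 2008.
- [CG18] M. Campi, S. Garatti. Wait-and-judge scenario optimization. *Math. Program.* 167, 2018.
- [CM11] R. Cluckers, D. Miller. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Math. J.* 156, 2011.
- [DM96] L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.
- [DP15] V. Duval, G. Peyré. Sparse spikes deconvolution on thin grids. arXiv:1503.08577.
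- [EN20] H. Edelsbrunner, A. Nikitenko. Average and expected distortion of Voronoi paths and scapes. arXiv:2012.03350.
- [GW01] B. Gärtner, E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.* 25, 2001.
- [HMX20] D. Hsu, V. Muthukumar, J. Xu. On the proliferation of support vectors in high dimensions. arXiv:2009.10670.
- [Jag13] M. Jaggi. An equivalence between the Lasso and support vector machines. arXiv:1303.1152.
- [Kat09] K. Kato. On the degrees of freedom in shrinkage estimation. *J. Multivariate Anal.* 100, 2009.
- [LR97] J.-M. Lion, J.-P. Rolin. Théorème de préparation pour les fonctions logarithmico-exponentielles. *Ann. Inst. Fourier* 47, 1997.
- [Par94] A. Parusiński. Lipschitz stratification of subanalytic sets. *Ann. Sci. École Norm. Sup.* 27, 1994.
- [PP19] C. Poon, G. Peyré. Degrees of freedom for off-the-grid sparse estimation. arXiv:1911.03577.
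- [Sch14] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.
- [Ste03] I. Steinwart. Sparseness of support vector machines: some asymptotically sharp bounds. *NIPS*, 2003.
- [ZHT07] H. Zou, T. Hastie, R. Tibshirani. On the "degrees of freedom" of the lasso. *Ann. Statist.* 35, 2007.
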